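# Heavy tails as a random nugget effect: maximum likelihood and cross validation for transformed Gaussian processes without a fourth moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian maximum likelihood and cross validation are known to estimate the covariance parameters of a transformed Gaussian process at rate $\sqrt n$, under a growth condition that makes all moments finite. We study transformations for which the variance is finite and the fourth moment is not. Maximum likelihood is then never $\sqrt n$-consistent, and for regularly varying tails the two estimators are jointly asymptotically stable. On a regular grid, their leading error is the one that a small random nugget effect would cause. This has two consequences. First, estimating a nugget that is known to be zero improves the rate of convergence. The number of moments needed for the rate $\sqrt n$ drops from $4$ to $\max(2+2\rho,\,4-4/d)$, where $\rho$ is the largest absolute latent correlation and $d$ is the dimension. This threshold is sharp for every $\rho$ and $d$, and we give limit laws below it. Second, an explicit linear combination of the maximum likelihood and cross validation estimators can be asymptotically normal at rate $\sqrt n$ when both are slower. Neither procedure uses the transformation.

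## 1 Introduction

A Kriging predictor depends on a covariance function, whose parameters are commonly fitted by Gaussian maximum likelihood (ML) or by leave-one-out cross validation (CV) [21]. For Gaussian data under increasing-domain asymptotics, both estimators are asymptotically normal at rate $\sqrt n$ [1, 15].

Bachoc, Bétancourt, Furrer and Klein [2] showed that this remains true for $Y=T(Z)$, where $Z$ is Gaussian and $T$ is an unknown smooth monotone function of at most exponential growth. They also suggested that CV, or a combination of the two estimators, might then be more accurate than ML.

Their growth condition gives $Y$ moments of all orders, whereas a covariance function requires only two. Moreover, transformations are often used precisely to produce heavy tails. For instance, the symmetric Tukey random fields [23] are obtained from
$$T(x)=x\,e^{hx^2/2}.\tag{1}$$
For $1/4\le h<1/2$ they have a covariance function but no fourth moment.

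In this paper, we ask what ML and CV respond to when the fourth moment is infinite, and whether this effect can be removed without knowing $T$. Large values of $Y$ occur at isolated sites, so they mainly perturb the diagonal of the empirical covariance matrix. On a regular grid, both estimators read this perturbation as a nugget effect. It slows them down, but it is one-dimensional. It can therefore be absorbed by one extra parameter, or cancelled by combining the two estimators.

Several ingredients have precedents. The asymptotic independence of Gaussian extremes goes back to [19]; see [6] for heavy-tailed margins. Stable limits for sums of functions of a Gaussian sequence appear in [7, 20], and Lemma 3 below is a weighted spatial result of this type. The closest phenomenon to ours occurs in stochastic volatility models, where the sample variance and the lagged sample covariances have different rates [8, 13]. Gaussian quasi-likelihood has stable limits in heavy-tailed GARCH models [10, 16]. For linear time series, by contrast, two moments suffice to estimate correlation parameters at rate $\sqrt n$ [11].

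Quadratic forms with zero diagonal are used against heteroskedasticity in [14], and edge effects on the bias of lattice estimators are classical [9]. A regularizing effect of the nugget was observed numerically in [18], while under fixed-domain asymptotics the presence of a nugget slows estimation down [22].

We know of no earlier limit theory for ML or CV for transformed Gaussian processes with infinite fourth moment. Nor do we know of a result in which a superfluous nugget, or the aggregation of these estimators, improves a rate of convergence.

Section 2 describes the processes. Section 3 states two results on quadratic forms, which Section 4 applies to a variance parameter. Section 5 treats general covariance models and contains the main results, Theorems 5, 6 and 7. Section 6 works out an example. The proofs are in the appendix.

## 2 General properties of heavy-tailed transformed Gaussian processes

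We write $K<\infty$ and $\kappa>0$ for constants that may change from line to line and do not depend on $n$ or on the covariance parameters. We denote by $|s|$ the maximum norm on $\mathbb R^d$, by $\|\cdot\|$ the Euclidean norm, by $\|\cdot\|_F$ the Frobenius norm and by $\|\cdot\|_r$ the $L^r$ norm.

For random vectors, $X_n\simeq X_n'$ means that both sequences are tight and that the Prokhorov distance between their laws tends to zero. For tight sequences this is equivalent to the pointwise convergence to zero of the difference of the characteristic functions. Hence the Cramér–Wold device applies.

The assumptions on the locations and on the latent process are those of [2].

**Condition 1.** The locations $(s_i)_{i\ge1}$ in $\mathbb R^d$ satisfy $\inf_{i\ne j}|s_i-s_j|>0$. The process $Z$ is centered, stationary and Gaussian. Its covariance function satisfies $k_Z(0)=1$ and $|k_Z(s)|\le Ke^{-\kappa|s|}$. Along every sequence of locations with positive minimal spacing, the eigenvalues of the covariance matrices of $Z$ are bounded away from zero.

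The last requirement holds if $k_Z$ has a positive Fourier transform [2, Lemma 2]. We impose no smoothness or growth condition on the transformation.

**Condition 2.** The function $T:\mathbb R\to\mathbb R$ is non-decreasing and non-constant. The process $Y=T(Z)$ has mean zero and finite variance $\sigma_0^2$.

Conditions 1 and 2 are assumed throughout. Let $z=(Z(s_i))_{i\le n}$ and $y=(Y(s_i))_{i\le n}$, with covariance matrices $\Sigma$ and $R=\sigma_0^2C$. Fix $\delta\in(0,1)$ such that $\Sigma\ge\delta I$ for all $n$, and set
$$\rho=\sup_{i\ne j}|k_Z(s_i-s_j)|\le1-\delta .$$
The *grid case* means that $n=N^d$ and $\{s_1,\dots,s_n\}=\{1,\dots,N\}^d$, with $N\to\infty$. In statements on marginal distributions, $Y$ stands for $Y(0)$.

The next lemma shows that products of distinct observations are more integrable than squares.

**Lemma 1.** We have $C\ge\kappa I$ and $|C_{ij}|\le|\Sigma_{ij}|$. For $i\ne j$, $r\ge1$ and $x>0$,
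$$\|y_iy_j\|_r\le\|Y\|^2_{r(1+|\Sigma_{ij}|)},\qquad \mathbb P(|y_i|>x,|y_j|>x)\le \mathbb P(|Y|>x)^{2/(1+\rho)}.$$

The following condition is used only for stable limits.

**Condition 3.** The function $x\mapsto\mathbb P(|Y|>x)$ is regularly varying with index $-\alpha$, where $2<\alpha<4$.

Under Condition 3, we choose $a_m=m^{2/\alpha+o(1)}$ such that $m\,\mathbb P(Y^2>a_m)\to1$. For the transformation (1), $\alpha=1/h$ and $a_m\asymp m^{2h}(\log m)^{1-h}$.

For $1<\beta<2$, we write $S^{(\beta)}$, with various subscripts, for independent stable variables with log-characteristic function
$$\Psi_\beta(t)=\int_0^\infty(e^{\mathrm itx}-1-\mathrm itx)\,\beta x^{-\beta-1}dx .$$

## 3 Two main technical results

### 3.1 Decomposition of quadratic forms

A sequence of deterministic symmetric $n\times n$ matrices $A$ is called *localized* if
$$|A_{ij}|\le K(1+|s_i-s_j|)^{-d-\kappa}.\tag{2}$$
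Let $Q_n(A)=y^\top Ay-\operatorname{tr}(AR)$ and $\tau_n=n^{-1}\sum_iy_i^2-\sigma_0^2$. Then
$$Q_n(A)=\tau_n\operatorname{tr}A+B_n(A)+U_n(A),\tag{3}$$
where
$$B_n(A)=\sum_i\Big(A_{ii}-\frac{\operatorname{tr}A}n\Big)(y_i^2-\sigma_0^2),\qquad U_n(A)=\sum_{i\ne j}A_{ij}(y_iy_j-R_{ij}).$$
The first term of (3) is the change in the mean of $y^\top Ay$ when $R$ is replaced by $R+\tau_nI$. We therefore call $\tau_n$ the *random nugget*.

### 3.2 The off-diagonal part

**Theorem 1.** Let $A$ be localized, let $1\le r\le2$, and assume that $\mathbb E|Y|^{r(1+\rho)}<\infty$.

(i) We have $\mathbb E|U_n(A)|\le Kn^{1/r}$.

(ii) If $r=2$, then $n^{-1/2}U_n(A)\simeq\mathcal N(0,V_n)$, where $V_n=\operatorname{Var}(U_n(A))/n$ satisfies
$$\frac\kappa n\sum_{i\ne j}A_{ij}^2\le V_n\le K.$$

### 3.3 Domination by the diagonal

The first part of the next theorem requires no regularity of the tails.

**Theorem 2.** Let $A$ be localized.

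(i) If $\mathbb EY^4=\infty$ and $\min_i|A_{ii}|\ge\kappa$, then for every $L<\infty$,
$$\liminf_{n\to\infty}\mathbb P\big(|Q_n(A)|>L\sqrt n\big)\ge1/648 .$$

(ii) Under Condition 3, $U_n(A)=o_p(a_n)$ and
$$a_n^{-1}Q_n(A)\simeq n^{-2/\alpha}\sum_iA_{ii}S_i^{(\alpha/2)}.$$

## 4 Estimation of a single variance parameter

When $C$ is known, the ML estimator of $\sigma_0^2$ is $\hat\sigma^2_{\rm ML}=y^\top C^{-1}y/n$. The matrix $C^{-1}$ is localized (Lemmas 1 and 4) and its diagonal entries are at least $1$. Theorem 2 thus gives the following.

**Corollary 1.** If $\mathbb EY^4=\infty$, no subsequence of $\sqrt n(\hat\sigma^2_{\rm ML}-\sigma_0^2)$ is tight. Under Condition 3,
$$\frac n{a_n}(\hat\sigma^2_{\rm ML}-\sigma_0^2)\simeq n^{-2/\alpha}\sum_i(C^{-1})_{ii}S_i^{(\alpha/2)}.$$

In view of (3), a matrix with zero trace should do better. If $C\neq I$ and $m_k=\operatorname{tr}(C^{-k})/n$, the matrix
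$$W=\frac{m_2C^{-1}-m_1C^{-2}}{m_2-m_1^2}\tag{4}$$
has zero trace, and $y^\top Wy/n$ is still unbiased for $\sigma_0^2$. This estimator is the linearization of ML in the larger model $\sigma^2C+\tau I$, which motivates the next section.

## 5 General covariance

### 5.1 Framework

Let $\theta=(\sigma^2,\psi)\in\Theta=[\sigma^2_{\inf},\sigma^2_{\sup}]\times\mathcal S$, with $\sigma^2_{\inf}>0$ and $\mathcal S$ compact and convex. The parameter $\psi$ may be absent. The model is $k_\theta=\sigma^2c_\psi$, where $c_\psi$ is even and $c_\psi(0)=1$. Only the values at the lags $s_i-s_j$ matter. Let $C_\psi=(c_\psi(s_i-s_j))_{i,j\le n}$ and $R_\theta=\sigma^2C_\psi$.

**Condition 4.** We have $|c_\psi(s)|\le Ke^{-\kappa|s|}$ and $C_\psi\ge\kappa I$. The map $\psi\mapsto c_\psi(s)$ is of class $C^3$, with derivatives up to order three bounded by $K(1+|s|)^{-d-\kappa}$. There is $\theta_0=(\sigma_0^2,\psi_0)$ in the interior of $\Theta$ with $R=R_{\theta_0}$ for all $n$.

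**Condition 5.** For $n$ large enough and all $\theta\in\Theta$,
$$\frac1n\sum_{i\ne j}\big(k_\theta(s_i-s_j)-k_{\theta_0}(s_i-s_j)\big)^2\ge\kappa\|\theta-\theta_0\|^2 .$$

Condition 5 expresses global and local identifiability from the non-zero lags. It implies $\rho>0$. Conditions 4 and 5 are assumed in the rest of Section 5.

Fix $\tau_*>0$ with $R_\theta\ge2\tau_*I$ for all $n$ and $\theta$, and let
$$L_{\theta,\tau}=\frac1n\Big(\log\det(R_\theta+\tau I)+y^\top(R_\theta+\tau I)^{-1}y\Big),\qquad CV_\psi=\frac1n\big\|\operatorname{diag}(C_\psi^{-1})^{-1}C_\psi^{-1}y\big\|^2 .$$
We consider three estimators:

- $\hat\theta_{\rm ML}=(\hat\sigma^2_{\rm ML},\hat\psi_{\rm ML})$ minimizes $L_{\theta,0}$ over $\Theta$;
- $\hat\psi_{\rm CV}$ minimizes $CV_\psi$ over $\mathcal S$;
- $(\tilde\theta,\tilde\tau)$ minimizes $L_{\theta,\tau}$ over $\Theta\times[-\tau_*,\tau_*]$.

The first two are those of [2]. The third fits a nugget whose true value is zero. Negative values are allowed because $\tau_n$ can be negative.

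Write $\vartheta$ for $\theta$, $\psi$ or $(\theta,\tau)$, and $\vartheta_0$ for its true value. Each criterion has the form
$$\Lambda_n(\vartheta)=\chi_n(\vartheta)+y^\top F_\vartheta\,y/n,\tag{5}$$
with $\chi_n$ and $F_\vartheta$ deterministic. We define the *influence matrices* of the estimator by
$$W_k=-\sum_l(H^{-1})_{kl}\,\partial_lF_{\vartheta_0},\qquad H=\nabla^2\mathbb E\Lambda_n(\vartheta_0).\tag{6}$$
They depend on the model and the design, but not otherwise on $T$. We treat $W=(W_k)_k$ as a matrix with vector entries $W_{ij}$.

### 5.2 Maximum likelihood and cross validation

**Theorem 3.** (i) The three estimators are consistent.

(ii) If $\mathbb EY^4=\infty$, no subsequence of $\sqrt n(\hat\theta_{\rm ML}-\theta_0)$ is tight.

(iii) Under Condition 3, we have
$$\frac n{a_n}(\hat\vartheta-\vartheta_0)\simeq n^{-2/\alpha}\sum_iW_{ii}S_i^{(\alpha/2)},$$
jointly for the three estimators $\hat\vartheta$, with the same variables $S_i^{(\alpha/2)}$.

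In the grid case this limit is carried by a line. Let $f_\psi(\omega)=\sum_{s\in\mathbb Z^d}c_\psi(s)e^{\mathrm is^\top\omega}$, $f=f_{\psi_0}$ and $\ell=\nabla_\psi\log f_{\psi}|_{\psi_0}$. Let $\mu$ be the uniform probability measure on $[-\pi,\pi]^d$, and $\nu$ the probability measure proportional to $f^{-1}d\mu$. Define the regression slopes
$$v_{\rm ML}=\operatorname{Cov}_\mu(\ell)^{-1}\operatorname{Cov}_\mu(\ell,1/f),\qquad v_{\rm CV}=\operatorname{Cov}_\nu(\ell)^{-1}\operatorname{Cov}_\nu(\ell,1/f).\tag{7}$$
Let also $v_{{\rm ML},n}(\psi_0)$ and $v_{{\rm CV},n}(\psi_0)$ be the values of $\sigma_0^2\operatorname{tr}(W)/n$ for $\hat\psi_{\rm ML}$ and $\hat\psi_{\rm CV}$. By scaling, they do not depend on $\sigma_0^2$.

**Theorem 4.** In the grid case, $v_{{\rm ML},n}(\psi_0)\to v_{\rm ML}$ and $v_{{\rm CV},n}(\psi_0)\to v_{\rm CV}$. Under Condition 3,
$$\begin{pmatrix}\hat\psi_{\rm ML}-\psi_0\\ \hat\psi_{\rm CV}-\psi_0\end{pmatrix}=\begin{pmatrix}v_{\rm ML}\\ v_{\rm CV}\end{pmatrix}\frac{\tau_n}{\sigma_0^2}+o_p\Big(\frac{a_n}n\Big),\qquad \frac{n\tau_n}{a_n}\xrightarrow{\mathcal L}S^{(\alpha/2)}.$$

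Consequently, neither estimator dominates the other, even in order of magnitude.

**Corollary 2.** In the grid case, let $Y$ satisfy Conditions 1–3 and have a non-zero covariance at some non-zero integer lag. There is a model with scalar $\psi$, satisfying Conditions 4 and 5, in which
$$(\hat\psi_{\rm CV}-\psi_0)/(\hat\psi_{\rm ML}-\psi_0)\to0$$
in probability. There is another one in which the inverse ratio tends to zero.

### 5.3 Fitting a nugget that is known to be zero

Let
$$p_*=\max\big(2+2\rho,\ 4-4/d\big)<4 .$$
In this subsection, $W$ denotes the influence matrices of $\tilde\theta$.

**Theorem 5.** In the grid case, assume that $\mathbb E|Y|^{p_*}<\infty$. Then
$$\sqrt n(\tilde\theta-\theta_0)\simeq\mathcal N(0,V_n),\qquad V_n=\operatorname{Cov}(U_n(W))/n,$$
with $\kappa I\le V_n\le KI$ for large $n$. In addition, $\tilde\tau=\tau_n+O_p(n^{-1/2})$.

The two terms in $p_*$ come from the most correlated pairs of sites and from the faces of the cube. The next theorem describes both mechanisms and shows that $p_*$ cannot be lowered.

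**Theorem 6.** In the grid case, assume Condition 3 with $\alpha<p_*$.

(i) If $4-4/d>2+2\rho$, then
$$\frac n{a_{N^{d-1}}}(\tilde\theta-\theta_0)\simeq N^{-2(d-1)/\alpha}\sum_iW_{ii}S_i^{(\alpha/2)}.$$

(ii) If $2+2\rho\ge4-4/d$ and $T$ is given by (1), let $\gamma=\alpha/(1+\rho)$. Then, for a sequence $b_n\asymp n^{1/\gamma}(\log n)^{1-1/(2\gamma)}$,
$$\frac n{b_n}(\tilde\theta-\theta_0)\simeq2n^{-1/\gamma}\sum_{i<j:\ |\Sigma_{ij}|=\rho}\operatorname{sign}(\Sigma_{ij})\,W_{ij}S_{ij}^{(\gamma)}.$$

(iii) For every $d\ge1$, $\rho\in(0,1)$ and $\alpha\in(2,p_*)$, there are a process and a model for which (i) or (ii) applies and the stable law has scale bounded away from zero. In particular, $\sqrt n\|\tilde\theta-\theta_0\|\to\infty$ in probability.

Thus ML has error of order $n^{-1+4/(2\alpha)+o(1)}$, whereas the order in (i) and (ii) is $n^{-1+p_*/(2\alpha)+o(1)}$.

**Remark 1.** The regularity of the design matters. In the model of Section 4, $W$ is given by (4). At a site uncorrelated with all the others, $W_{ii}=(m_2-m_1)/(m_2-m_1^2)\ge1$. If a positive fraction of the sites are of this kind, Theorem 3(iii) shows that the nugget does not improve the rate.

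On an arbitrary design, one can instead minimize $n^{-1}\sum_{i\ne j}(y_iy_j-k_\theta(s_i-s_j))^2$. Up to a term free of $\theta$, this criterion has the form (5), with $F_\theta$ of zero diagonal, and Condition 5 is inequality (A.7) for it. Expansion (A.9) and Theorem 1 then give asymptotic normality at rate $\sqrt n$ whenever $\mathbb E|Y|^{2+2\rho}<\infty$.

### 5.4 Aggregation

Let $\psi$ be scalar. The aggregated estimators of [2, Remark 4] are $\lambda\hat\psi_{\rm ML}+(1-\lambda)\hat\psi_{\rm CV}$. We choose the weight that cancels the random nugget:
$$\hat\lambda=\frac{v_{{\rm CV},n}(\hat\psi_{\rm ML})}{v_{{\rm CV},n}(\hat\psi_{\rm ML})-v_{{\rm ML},n}(\hat\psi_{\rm ML})},\qquad\hat\psi_{\rm AG}=\hat\lambda\hat\psi_{\rm ML}+(1-\hat\lambda)\hat\psi_{\rm CV},$$
with $\hat\lambda=1$ when the ratio is undefined. This weight is computed from the model alone, without estimating any asymptotic variance. It need not lie in $[0,1]$.

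**Theorem 7.** In the grid case, assume that $v_{\rm ML}\ne v_{\rm CV}$ and $\mathbb E|Y|^{\max(p_*,8/3)}<\infty$. Then
$$\sqrt n(\hat\psi_{\rm AG}-\psi_0)\simeq\mathcal N(0,V_n),$$
with $\kappa\le V_n\le K$ for large $n$.

## 6 Illustration

Take $d=1$, $s_i=i$ and the exponential model $c_\psi(s)=\psi^{|s|}$, with $\psi$ in a compact subinterval of $(0,1)$. Condition 5 holds because the lags $1$ and $2$ determine $\theta$ in a Lipschitz way. Up to additive constants,
$$\frac1f=-\frac{2\psi_0\cos\omega}{1-\psi_0^2},\qquad \ell=2\sum_{k\ge1}\psi_0^{k-1}\cos k\omega=\frac{2f\cos\omega}{1+\psi_0^2}.$$
Using the first expression of $\ell$ for $\mu$ and the second for $\nu$, we obtain from (7)
$$v_{\rm ML}=-\psi_0,\qquad v_{\rm CV}=-\frac{\psi_0}{1-\psi_0^2},\qquad\hat\lambda\xrightarrow{p}\psi_0^{-2}.$$

We now exhibit a heavy-tailed process with $\psi_0=1/2$. Let $T$ be given by (1) with $h=3/10$, so that $\alpha=10/3$. A Gaussian integral shows that a latent correlation $r$ yields the covariance $r((1-h)^2-h^2r^2)^{-3/2}$, hence the correlation
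$$m(r)=r\Big(\frac{40}{49-9r^2}\Big)^{3/2}.$$
On $(0,1]$,
$$(\log m)''(r)=-\frac1{r^2}+\frac{27(49+9r^2)}{(49-9r^2)^2}\le-1+\frac{1566}{1600}<0 .$$
Thus $k_Z(s)=m^{-1}(2^{-|s|})$ is strictly convex on $(0,\infty)$, and it decays exponentially. Its Fourier transform is proportional to $\omega^{-2}\int_0^\infty k_Z''(s)(1-\cos\omega s)\,ds>0$. Hence Condition 1 holds, and $Y$ has correlation function $2^{-|s|}$. Finally, $m(2/3)>1/2$ gives $\rho<2/3$, so that $\max(p_*,8/3)<\alpha$.

For this process, the errors of $\hat\psi_{\rm ML}$ and $\hat\psi_{\rm CV}$ have exact order $n^{-2/5}(\log n)^{7/10}$. Their limits are $5/3$-stable and their ratio tends to $3/4$. In contrast, $\tilde\theta$ and $\hat\psi_{\rm AG}$ are asymptotically normal at rate $\sqrt n$. The weights of ML and CV in $\hat\psi_{\rm AG}$ tend to $4$ and $-3$.

## 7 Conclusion

Without a fourth moment, ML and CV remain consistent, but ML loses the parametric rate. On a grid, the leading error is a single random nugget. Fitting it or cancelling it restores the parametric rate on a range of tails, and we determined this range sharply for the first procedure.

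We have not studied whether the exponent $8/3$ in Theorem 7 is needed, and Theorem 6(ii) is proved only for the transformations (1). Estimating $V_n$ from one realization is a natural next problem.

## Appendix A: Proofs

### A.1 Technical results

We use two classical facts on Gaussian vectors. The first is Nelson's inequality [17]: for measurable $\phi_1,\phi_2$,
$$\mathbb E|\phi_1(z_i)\phi_2(z_j)|\le\|\phi_1(z_i)\|_{1+|\Sigma_{ij}|}\,\|\phi_2(z_j)\|_{1+|\Sigma_{ij}|}.\tag{A.1}$$
The second is that the maximal correlation between functions of two jointly Gaussian vectors is attained by linear functions [12].

A *cell* is a set $e$ of one or two indices. For an index set $J$, let $\operatorname{dist}(e,J)=\min_{i\in e,j\in J}|s_i-s_j|$. The correlation of linear functions of $z_e$ and $z_J$ is at most $\delta^{-1}\|\Sigma_{e,J}\|_F$. Hence, for functions $\xi$ of $z_e$ and $\xi'$ of $z_J$, Condition 1 gives
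$$|\operatorname{Cov}(\xi,\xi')|\le Ke^{-\kappa\operatorname{dist}(e,J)}\|\xi\|_2\|\xi'\|_2.\tag{A.2}$$

**Lemma 2.** Let $\Xi=\sum_ew_e(X_e-\mathbb EX_e)$, where $X_e$ is an integrable function of $z_e$, $\max_i\sum_{e\ni i}|w_e|\le K$ and $\sum_e|w_e|\le KM_n$. Then, for all $t>0$,
$$\operatorname{Var}\Xi\le KM_n\sup_e\mathbb EX_e^2,\tag{A.3}$$
$$\mathbb E|\Xi|\le K\Big(M_n\sup_e\mathbb E[X_e^2;|X_e|\le t]\Big)^{1/2}+KM_n\sup_e\mathbb E[|X_e|;|X_e|>t].\tag{A.4}$$
If $\sup_e\mathbb E|X_e|^r\le K$ with $1\le r\le2$, then $\mathbb E|\Xi|\le KM_n^{1/r}$. If moreover $r<2$, $M_n\to\infty$ and the $|X_e|^r$ are uniformly integrable, then $\mathbb E|\Xi|=o(M_n^{1/r})$.

*Proof.* We have
$$\sum_{e'}|w_{e'}|e^{-\kappa\operatorname{dist}(e,e')}\le\sum_{i\in e}\sum_je^{-\kappa|s_i-s_j|}\sum_{e'\ni j}|w_{e'}|\le K,$$
so (A.2) gives (A.3). To obtain (A.4), split $X_e$ at level $t$, and apply (A.3) to the bounded part and the triangle inequality to the rest.

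Now take $t=M_n^{1/r}$. The two suprema in (A.4) are $O(t^{2-r})$ and $O(t^{1-r})$. Under the additional assumptions they are $o(t^{2-r})$ and $o(t^{1-r})$. ∎

Localized matrices have bounded absolute row sums. Thus Lemma 2 applies to $Q_n(A)$ and $U_n(A)$, with $M_n=n$. Since $2|y_iy_j|^r\le|y_i|^{2r}+|y_j|^{2r}$, it gives $Q_n(A)=o_p(n^{1/r})$ whenever $\mathbb E|Y|^{2r}<\infty$ and $1\le r<2$. In particular $Q_n(A)=o_p(n)$ and $\tau_n=o_p(1)$.

**Lemma 3.** Consider a family of cells of bounded diameter, and functions $X_e$ of $z_e$ all distributed as $X$. Assume that $\mathbb P(X>x)$ is regularly varying with index $-\beta\in(-2,-1)$, and that
$$\mathbb P(X<-x)+\sup_{e\ne e'}\mathbb P(|X_e|>x,|X_{e'}|>x)=o(\mathbb P(X>x))\quad\text{as }x\to\infty.$$
Let $|w_e|\le K$, $\sum_e|w_e|\le KM_n$, $M_n\ge n^\kappa$ and $M_n\mathbb P(X>t_n)\to1$. Then $\mathbb E|\Xi|\le Kt_n$ and
$$\Xi/t_n\simeq M_n^{-1/\beta}\sum_ew_eS_e^{(\beta)}.$$

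*Proof.* The moment bound follows from (A.4) with $t=t_n$ and Karamata's theorem. The right-hand side is tight because $\sum_e|w_e|^\beta\le KM_n$. As the weights can be rescaled, it suffices to compare the characteristic functions at the point $1$.

*Independent variables.* Let $\phi$ be the characteristic function of $X-\mathbb EX$. By the stable limit theorem, $M_n\log\phi(w/t_n)\to\Psi_\beta(w)$ locally uniformly. Fix $1<\beta'<\beta$. The inequality $|e^{\mathrm ix}-1-\mathrm ix|\le K\min(x^2,|x|^{\beta'})$ and Karamata's theorem give $M_n|\phi(w/t_n)-1|\le K|w|^{\beta'}$ for bounded $w$. Therefore
$$\sup_{0<|w|\le K}|w|^{-1}\big|M_n\log\phi(w/t_n)-\Psi_\beta(w)\big|\to0.$$
Summing over $e$ proves the claim when the $X_e$ are replaced by independent copies.

*Small values.* Fix $\epsilon>0$. By (A.3) and Karamata's theorem, the variables $X_e1_{\{|X_e|\le\epsilon t_n\}}$ contribute to $\Xi/t_n$ a centered term of variance at most $K\epsilon^{2-\beta}$ for large $n$. The same holds for independent copies. With $\xi_e=w_et_n^{-1}X_e1_{\{|X_e|>\epsilon t_n\}}$, it thus remains to show that
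$$\mathbb E\prod_ee^{\mathrm i\xi_e}-\prod_e\mathbb Ee^{\mathrm i\xi_e}\to0.$$
From now on, constants may depend on $\epsilon$.

*Large values.* Let $\zeta_e=e^{\mathrm i\xi_e}-1$. Then $|\zeta_e|\le\min(2,|\xi_e|)$, so that $\mathbb E|\zeta_e|+\mathbb E|\zeta_e|^2\le K|w_e|/M_n$. Order the cells and set $\Pi_e=\prod_{e'<e}e^{\mathrm i\xi_{e'}}$. By telescoping, the difference above is at most
$$\sum_e\big|\mathbb E[\zeta_e\Pi_e]-\mathbb E\zeta_e\,\mathbb E\Pi_e\big|.$$
Remove from $\Pi_e$ the factors with $\operatorname{dist}(e,e')\le(\log n)^2$. By (A.2), the resulting sum is at most $Kne^{-\kappa(\log n)^2}\to0$. The removal costs at most
$$\sum_{e\ne e':\ \operatorname{dist}(e,e')\le(\log n)^2}\big(\mathbb E|\zeta_e\zeta_{e'}|+\mathbb E|\zeta_e|\,\mathbb E|\zeta_{e'}|\big).$$

The products of expectations sum to $O((\log n)^{2d}/M_n)=o(1)$. By (A.2) applied to $|\zeta_e|$ and $|\zeta_{e'}|$, the pairs at distance more than $L$ contribute at most $Ke^{-\kappa L}+o(1)$. For the other pairs and any $u>0$,
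$$\mathbb E|\zeta_e\zeta_{e'}|\le2|w_e|\Big(u\,\mathbb P(|X_e|>\epsilon t_n,|X_{e'}|>\epsilon t_n)+t_n^{-1}\mathbb E[|X|;|X|>ut_n]\Big).$$
This is at most $|w_e|M_n^{-1}(o(1)+Ku^{1-\beta})$, and each cell belongs to at most $K(1+L)^d$ such pairs. Letting $n$, then $u$, then $L$ tend to infinity concludes the proof. ∎

**Lemma 4.** Assume Condition 4. For the three criteria, $F_\vartheta$ and its derivatives up to order three are localized, and $\chi_n$ has bounded derivatives up to order three, uniformly in $\vartheta$. In the grid case, let $A$ be $\partial_kF_\vartheta$, or $\partial_\tau\partial_kF_\vartheta$ for the third criterion. Then
$$\sum_i|A_{ii}-\operatorname{tr}(A)/n|\le KN^{d-1}.\tag{A.5}$$

*Proof.* Let $G=(R_\theta+\tau I)^{-1}$, with columns $g_i$. We use the Combes–Thomas argument. Conjugating $R_\theta+\tau I$ by $\operatorname{diag}(e^{\eta|s_l-s_j|})_l$ changes it by a matrix of norm at most
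$$\max_i\sum_l|(R_\theta)_{il}|(e^{\eta|s_i-s_l|}-1),$$
which is at most $\tau_*/2$ for small $\eta$. Hence $|G_{ij}|\le2\tau_*^{-1}e^{-\eta|s_i-s_j|}$. Also $G_{ll}\ge\kappa$. The bound (2) is preserved by products [2, Lemma 10], so the first claim follows.

In the grid case, let $R^\infty$ be the operator on $\ell^2(\mathbb Z^d)$ whose restriction to the cube is $R_\theta+\tau I$. Its symbol is positive and analytic, so the columns $g_i^\infty$ of its inverse decay exponentially. Let $P$ be the coordinate projection on the cube, and extend $g_i$ by zero. Then $g_i-Pg_i^\infty=GPR^\infty(I-P)g_i^\infty$. With $\Delta_i$ the distance from $s_i$ to the lattice points outside the cube, we obtain
$$\|g_i-g_i^\infty\|\le Ke^{-\kappa\Delta_i}.\tag{A.6}$$

Let $\dot R$ be a first derivative of $R_\theta+\tau I$, and $\dot G_{il}=-g_i^\top\dot Rg_l$. The diagonal entries considered in (A.5) are
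$$\dot G_{ii},\qquad-2\sum_lG_{il}\dot G_{il},\qquad 2\sum_lG_{il}\Big(\frac{\dot G_{il}}{G_{ll}^2}-\frac{G_{il}\dot G_{ll}}{G_{ll}^3}\Big),$$
the last one being for CV. In these sums, the terms with $|s_l-s_i|>\Delta_i/2$ total $O(e^{-\kappa\Delta_i})$. For the other terms, $\Delta_l\ge\Delta_i/2$ and (A.6) applies. Hence $A_{ii}$ is within $Ke^{-\kappa\Delta_i}$ of its analogue on $\mathbb Z^d$, which does not depend on $i$. Since $\sum_ie^{-\kappa\Delta_i}\le KN^{d-1}$, (A.5) follows. ∎

In the next lemma, $R_\vartheta$ denotes $R_\theta$, $\sigma_0^2C_\psi$ or $R_\theta+\tau I$, according to the criterion. The argument follows the scheme of [1].

**Lemma 5.** Assume Conditions 4 and 5. For each criterion and large $n$,
$$\mathbb E\Lambda_n(\vartheta)-\mathbb E\Lambda_n(\vartheta_0)\ge\kappa\|\vartheta-\vartheta_0\|^2,\tag{A.7}$$
so that $H\ge\kappa I$ and $W$ is localized. Furthermore,
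$$n^{-1}\operatorname{tr}(W_k\,\partial_lR_{\vartheta_0})=1_{\{k=l\}}.\tag{A.8}$$
The estimator $\hat\vartheta$ is consistent, and for any random $\vartheta_n\to\vartheta_0$ in probability,
$$\hat\vartheta-\vartheta_n=-(H^{-1}+o_p(1))\nabla\Lambda_n(\vartheta_n)\tag{A.9}$$
with probability tending to one.

*Proof.* For the likelihood criteria, the left-hand side of (A.7) is $n^{-1}\sum_i(x_i-1-\log x_i)$, where the $x_i\in[\kappa,K]$ are the eigenvalues of $R_\vartheta^{-1}R$. It is thus at least $\kappa\|R_\vartheta-R\|_F^2/n$. By Condition 5,
$$\|R_\theta+\tau I-R\|_F^2/n\ge\kappa\|\theta-\theta_0\|^2+(\sigma^2-\sigma_0^2+\tau)^2,$$
which gives (A.7).

For CV, let $P_\psi=\operatorname{diag}(C_\psi^{-1})^{-1}C_\psi^{-1}$. The matrix $P_\psi-P_{\psi_0}$ has zero diagonal and $P_{\psi_0}R$ is diagonal. The left-hand side of (A.7) therefore equals
$$n^{-1}\mathbb E\|(P_\psi-P_{\psi_0})y\|^2\ge\kappa\|P_\psi-P_{\psi_0}\|_F^2/n.$$
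Now $C_\psi=P_\psi^{-1}\operatorname{diag}(P_\psi^{-1})^{-1}$, and both factors and their inverses have bounded norms. Hence $\|C_\psi-C_{\psi_0}\|_F\le K\|P_\psi-P_{\psi_0}\|_F$, and Condition 5 gives (A.7).

These computations also show that the expected criterion is minimal at $\vartheta$ when the data have covariance $R_\vartheta$. Thus $\nabla\chi_n(\vartheta)+\operatorname{tr}(\nabla F_\vartheta R_\vartheta)/n=0$ at every interior point. Differentiating gives $H_{kl}=-\operatorname{tr}(\partial_kF_{\vartheta_0}\partial_lR_{\vartheta_0})/n$, which is (A.8).

By Lemma 4, the derivatives of $\Lambda_n$ up to order three are uniformly bounded by $K(1+\|y\|^2/n)=O_p(1)$. At each $\vartheta$, we have $\Lambda_n-\mathbb E\Lambda_n=Q_n(F_\vartheta)/n=o_p(1)$. This convergence is therefore uniform, and (A.7) gives consistency. Likewise $\nabla^2\Lambda_n=H+o_p(1)$ uniformly on the segment $[\vartheta_n,\hat\vartheta]$. Expanding $\nabla\Lambda_n(\hat\vartheta)=0$ along this segment yields (A.9). ∎

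### A.2 Proofs of the main results

**Proof of Lemma 1.** By Mehler's formula, $C=\sum_{k\ge1}\pi_k\Sigma^{\circ k}$, where the powers are entrywise, $\pi_k\ge0$ and $\sum_k\pi_k=1$. Each $\Sigma^{\circ k}$ is positive semidefinite, and $\pi_1=(\mathbb E[z_1y_1])^2/\sigma_0^2>0$ by Condition 2. This gives the claims on $C$. The other two are (A.1) applied to $|T|^r$ and to $1_{\{|T|>x\}}$. ∎

The lower bounds in Theorems 1 and 2 use random signs. We first split off an independent Gaussian component, as in [3]. Write $z=w+\sqrt\delta\,\eta$ and $z'=w+\sqrt\delta\,\eta'$, with $w\sim\mathcal N(0,\Sigma-\delta I)$ and $\eta,\eta'\sim\mathcal N(0,I)$ independent. Let
$$y_i'=T(z_i'),\qquad\bar y=(y+y')/2,\qquad\check y=(y-y')/2.$$
Given $w$, the pairs $(y_i,y_i')$ are independent and exchangeable. So, for independent uniform signs $\epsilon_i$, the vector $(\bar y_i+\epsilon_i\check y_i)_i$ has the law of $y$. Hence $Q_n(A)$ has the law of
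$$c(y,y')+2\sum_i\epsilon_i\check y_i(A\bar y)_i+2\sum_{i<j}\epsilon_i\epsilon_jA_{ij}\check y_i\check y_j,\tag{A.10}$$
where $c(y,y')$ does not depend on the signs.

**Proof of Theorem 1.** Part (i) follows from Lemmas 1 and 2, and so does $V_n\le K$. For (ii), we may set the diagonal of $A$ to zero, so that $U_n(A)=Q_n(A)$.

Theorem 2 of [2] states that $n^{-1/2}Q_n(A)\simeq\mathcal N(0,\operatorname{Var}(Q_n(A))/n)$ for localized $A$, under Conditions 1 and 2, provided that $T$ is $C^1$ and $|T(x)|+|T'(x)|\le Ke^{K|x|}$. By truncating, mollifying and centering, we obtain such functions $T_m$ with $\varepsilon_m=\|(T_m-T)(z_1)\|_{2+2\rho}\to0$.

By (A.1), $\|y_iy_j-T_m(z_i)T_m(z_j)\|_2\le K\varepsilon_m$ for $i\ne j$. By (A.3), replacing $T$ by $T_m$ therefore changes $n^{-1/2}U_n(A)$ by at most $K\varepsilon_m$ in $L^2$, uniformly in $n$. Letting $n$ and then $m$ tend to infinity proves the asymptotic normality.

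By (A.10), $nV_n\ge4\sum_{i<j}A_{ij}^2\,\mathbb E[\check y_i^2\check y_j^2]$. The variables $\check y_i,\check y_j$ are independent given $w$. Since $T$ is monotone and non-constant, $\mathbb E[\check y_i^2\mid w]\ge\kappa$ when $|w_i|\le2$. As $\mathbb P(|w_i|\le2,|w_j|\le2)\ge1/2$, the lower bound follows. ∎

**Proof of Theorem 2.** (i) We show that a very large $y_i$ is rarely cancelled by the other terms of $(A\bar y)_i$.

Let $\varrho=1-\delta$ and $b(q)=\varrho^2/(q-1+\varrho^2)$, so that $b(q)<1/q$ for $q>1$. Suppose that $\mathbb E|Y|^q<\infty$ and $|r|\le\varrho$. The density of $\mathcal N(rx,1-r^2)$ with respect to $\mathcal N(0,1)$ has $L^{q/(q-1)}$ norm at most $K\exp\{r^2x^2/(2(q-1+r^2))\}$, by a Gaussian integral. Set
$$\zeta_i=|y_i'|+|A_{ii}|^{-1}\sum_{j\ne i}|A_{ij}|(|y_j|+|y_j'|).$$
The correlations of $z_i$ with $z_i'$, and with $z_j$ and $z_j'$ for $j\neq i$, are at most $\varrho$ in absolute value. Hölder's inequality thus gives
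$$\mathbb E[\zeta_i\mid z_i=x]\le Ke^{b(q)x^2/2}.$$

Let $p_0=\sup\{p:\mathbb E|Y|^p<\infty\}\in[2,4]$. Since $b(p_0)<1/p_0$, we can choose $1<q<p_0\le p\le4$ and $b'$ such that $\mathbb E|Y|^p=\infty$ and $b(q)<b'<1/p$. Let $\mathcal X=\{x:|T(x)|\ge e^{b'x^2/2}\}$. The Gaussian integral of $|T|^p$ outside $\mathcal X$ is finite, and $|T|\ge1$ on $\mathcal X$. Hence $\mathbb E[y_1^4;z_1\in\mathcal X]=\infty$.

By Markov's inequality, there is $x_0$ such that
$$\mathbb P(\zeta_i>|y_i|/2\mid z_i=x)\le1/16\qquad\text{for }x\in\mathcal X,\ |x|\ge x_0.$$
Let $\xi_i=y_i^4\,1_{\{z_i\in\mathcal X,\ x_0\le|z_i|\le x_1\}}$. This variable is bounded, and its mean $M$ can be made arbitrarily large by the choice of $x_1$. By (A.3), $n^{-1}\sum_i\xi_i\to M$ in probability. By Markov's inequality, $n^{-1}\sum_i\xi_i1_{\{\zeta_i>|y_i|/2\}}\le M/4$ with probability at least $3/4$.

When $\zeta_i\le|y_i|/2$, we have $|\check y_i(A\bar y)_i|\ge|A_{ii}|y_i^2/16$. So, for large $n$ and with probability at least $1/2$,
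$$\sum_i\check y_i^2(A\bar y)_i^2\ge\kappa Mn,$$
where $\kappa$ does not depend on $x_1$.

On this event and given $(y,y')$, (A.10) is a polynomial $Q$ of degree at most two in the signs, with $\mathbb E_\epsilon Q^2\ge\kappa Mn$. Bonami's inequality [4] gives $\mathbb E_\epsilon Q^4\le81(\mathbb E_\epsilon Q^2)^2$. By the Paley–Zygmund inequality, $\mathbb P_\epsilon(Q^2\ge\kappa Mn/2)\ge1/324$. As $M$ is arbitrarily large, (i) follows.

(ii) Choose $r$ with $\alpha/2<r<\min(2,\alpha/(1+\rho))$. Theorem 1(i) gives $U_n(A)=O_p(n^{1/r})=o_p(a_n)$. For the diagonal part, apply Lemma 3 with $X_i=y_i^2$, $w_i=A_{ii}$, $M_n=n$ and $t_n=a_n$. Its joint tail assumption holds by Lemma 1, since $2/(1+\rho)>1$. ∎

**Proof of Theorem 3.** Part (i) is contained in Lemma 5. By (A.7), $\nabla\Lambda_n(\vartheta_0)$ has mean zero, so it equals $Q_n(\nabla F_{\vartheta_0})/n$.

For ML, its first component is $-Q_n(C^{-1})/(n\sigma_0^4)$. By (A.9), $|Q_n(C^{-1})|\le Kn\|\hat\theta_{\rm ML}-\theta_0\|$ with probability tending to one. Theorem 2(i) then gives (ii).

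Under Condition 3, (A.9) and Theorem 2(ii) give $n(\hat\vartheta-\vartheta_0)=Q_n(W)+o_p(a_n)$. Applying Theorem 2(ii) to linear combinations of the influence matrices proves (iii). ∎

**Proof of Theorem 4.** Let $\Gamma_n(\vartheta,t)=\chi_n(\vartheta)+n^{-1}\operatorname{tr}\big(F_\vartheta(R+t\sigma_0^2I)\big)$. By (6),
$$\sigma_0^2\operatorname{tr}(W)/n=-(\nabla^2\Gamma_n)^{-1}\partial_t\nabla\Gamma_n\quad\text{at }(\vartheta_0,0).$$
Set $q=(f+t)/f_\psi$. By (A.6), and Szegő's theorem for the determinant, $\Gamma_n$ converges pointwise to
$$\Gamma_{\rm ML}=\int\Big(\log(\sigma^2f_\psi)+\frac{\sigma_0^2}{\sigma^2}q\Big)d\mu\qquad\text{or}\qquad\Gamma_{\rm CV}=\sigma_0^2\,\frac{\int qf_\psi^{-1}d\mu}{(\int f_\psi^{-1}d\mu)^2}.$$
The third derivatives of $\Gamma_n$ are locally bounded, uniformly in $n$, so the second derivatives converge too. The limiting Hessian is positive definite by Lemma 5. By the implicit function theorem, $\sigma_0^2\operatorname{tr}(W)/n$ tends to the derivative at $t=0$ of the critical point of $\Gamma(\cdot,t)$ near $\vartheta_0$.

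After eliminating $\sigma^2$, the critical point solves $\operatorname{Cov}(\nabla\log f_\psi,q)=0$. The covariance is taken under $\mu$ for ML, and under the probability measure proportional to $f_\psi^{-1}d\mu$ for CV. At $(\psi_0,0)$ we have $q\equiv1$, so only the differential $dq=f^{-1}dt-\ell^\top d\psi$ contributes. This gives (7).

Under Condition 3, apply Lemma 2 with (A.5) and $r<\alpha/2$ close to $\alpha/2$. It gives $B_n(W)=O_p(N^{(d-1)/r})=o_p(a_n)$. By (3) and Theorem 2(ii), $Q_n(W)=\tau_n\operatorname{tr}W+o_p(a_n)$. The limit of $n\tau_n/a_n$ is Theorem 2(ii) with $A=I$. ∎

**Proof of Corollary 2.** Let $f$ be the lattice spectral density of the correlation function of $Y$. It is continuous, non-constant and, by Lemma 1, positive. Let $\bar m_k=\int f^{-k}d\mu$. For $\psi$ near $\psi_0=0$, define $f_\psi=f+\psi\varphi$, where $\varphi$ is an even trigonometric polynomial with $\int\varphi\,d\mu=0$. Condition 4 holds, and
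$$\operatorname{Cov}_\mu(\ell,1/f)=\int\varphi\,(f^{-2}-\bar m_1f^{-1})\,d\mu,\qquad \bar m_1^2\operatorname{Cov}_\nu(\ell,1/f)=\int\varphi\,(\bar m_1f^{-3}-\bar m_2f^{-2})\,d\mu.$$
The two functions in parentheses and the constant $1$ are even. They are linearly independent, because the range of $f$ is a non-degenerate interval. We can therefore choose $\varphi$ so that either covariance is zero and the other is not.

Such a $\varphi$ is not a multiple of $f-1$, since for $\varphi=f-1$ we have $\ell=1-1/f$ and neither covariance vanishes. At non-zero lags, $k_\theta-k_{\theta_0}$ is given by the Fourier coefficients of $(\sigma^2-\sigma_0^2)(f-1)+\sigma^2\psi\varphi$. Condition 5 follows. Theorem 4 concludes the proof, as $S^{(\alpha/2)}$ has no atom. ∎

**Proof of Theorem 5.** We expand the criterion around the random point $\vartheta_n=(\theta_0,\tau_n)$. Let $A(\tau)=-\nabla F_{(\theta_0,\tau)}$, where the gradient is with respect to $(\theta,\tau)$. Since $n\nabla\chi_n(\theta_0,\tau)=\operatorname{tr}(A(\tau)(R+\tau I))$, we have
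$$-n\nabla\Lambda_n(\theta_0,\tau)=Q_n(A(\tau))-\tau\operatorname{tr}A(\tau).$$
At $\tau=\tau_n$, the first term of (3) cancels exactly:
$$-n\nabla\Lambda_n(\vartheta_n)=J(\tau_n),\qquad J(\tau)=B_n(A(\tau))+U_n(A(\tau)).$$

Suppose that a sequence $r_n$ satisfies
$$\mathbb E|B_n(A)|+\mathbb E|U_n(A)|\le Kr_n\tag{A.11}$$
uniformly over the matrices obeying (2) and (A.5) with given constants. By Lemma 4, this applies to $A(\tau)$ and $A'(\tau)$. On the event $|\tau_n|\le\eta$,
$$\|J(\tau_n)-J(0)\|\le\int_{-\eta}^\eta\|J'(\tau)\|\,d\tau,$$
and the right-hand side has mean at most $K\eta r_n$. Since $\tau_n=o_p(1)$, we get $J(\tau_n)=J(0)+o_p(r_n)$. Then (A.9) gives
$$n(\tilde\theta-\theta_0)=B_n(W)+U_n(W)+o_p(r_n),\qquad n(\tilde\tau-\tau_n)=O_p(r_n).\tag{A.12}$$

Now take $r=p_*/2\in(1,2)$. As $p_*\ge4-4/d$, we have $N^{d-1}\le n^{r/2}$. Lemma 2 with $M_n=n^{r/2}$ gives $\mathbb E|B_n(A)|=o(\sqrt n)$. As $p_*\ge2+2\rho$, Theorem 1 gives $\mathbb E|U_n(A)|\le K\sqrt n$. Thus (A.12) holds with $r_n=\sqrt n$ and $B_n(W)$ is negligible. Theorem 1(ii) yields the asymptotic normality and $V_n\le KI$.

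For the lower bound, let $x$ be a unit vector indexed by the components of $\theta$. Set $A=\sum_kx_kW_k$ and $\dot R=\sum_kx_k\partial_kR_{\theta_0}$. Since $\partial_\tau R_\vartheta=I$, (A.8) gives $\operatorname{tr}A=0$ and $\operatorname{tr}(A\dot R)=n$. The diagonal of $\dot R$ is constant, so
$$n=\sum_{i\ne j}A_{ij}\dot R_{ij}\le K\sqrt n\Big(\sum_{i\ne j}A_{ij}^2\Big)^{1/2}.$$
Theorem 1(ii) then gives $x^\top V_nx\ge\kappa$. ∎

**Proof of Theorem 6.** (i) Here $d\ge3$ and $a_{N^{d-1}}=n^{p_*/(2\alpha)+o(1)}$. The exponent $p_*/(2\alpha)$ exceeds both $1/2$ and $(1+\rho)/\alpha$. Hence Theorem 1(i) gives $\mathbb E|U_n(A)|=o(a_{N^{d-1}})$. By (A.5), Lemma 3 applies to $B_n(A)$ with $X_i=y_i^2$ and $M_n=N^{d-1}$. So (A.11) holds with $r_n=a_{N^{d-1}}$. The result follows from (A.12), Lemma 3 and $\operatorname{tr}W=0$.

(ii) Note that $1<\gamma<2$. Call a pair $e=\{i,j\}$ *maximal* if $|\Sigma_{ij}|=\rho$. Since $k_Z$ tends to zero, maximal pairs have bounded diameter, and all other pairs satisfy $|\Sigma_{ij}|\le\rho'$ for some $\rho'<\rho$. We check the assumptions of Lemma 3 for the variables $X_e=\operatorname{sign}(\Sigma_{ij})y_iy_j$ attached to maximal pairs. As $T$ is odd, they have a common law, which we compute for $\Sigma_{ij}=\rho$.

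*Marginal tail.* The variables $u=(z_i+z_j)^2/4$ and $v=(z_i-z_j)^2/4$ are independent, and
$$X_e=ue^{hu}\cdot e^{hv}-e^{hu}\cdot ve^{hv}.$$
Up to a constant factor, $\mathbb P(u>t)$ is equivalent to $t^{-1/2}e^{-t/(1+\rho)}$. Up to constant factors, the tails of $ue^{hu}$ and $e^{hu}$ are thus equivalent to $x^{-\gamma}(\log x)^{\gamma-1/2}$ and $x^{-\gamma}(\log x)^{-1/2}$.

The variables $e^{hv}$ and $ve^{hv}$ have moments of all orders below $\alpha/(1-\rho)$, which exceeds $\gamma$. By Breiman's lemma [5], multiplying by them changes these tails only by constant factors. So $\mathbb P(X_e>x)$ is equivalent to a multiple of $x^{-\gamma}(\log x)^{\gamma-1/2}$, and the left tail is negligible. We define $b_n$ by $n\,\mathbb P(X_e>b_n)\to1$. It has the stated order.

*Joint tails.* Let $e\ne e'$, and let $D$ be the diagonal matrix on $e\cup e'$ with entries $(1_e+1_{e'})/2$. For any $h'>h$,
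$$\min(|X_e|,|X_{e'}|)\le K\exp\big(h'z_{e\cup e'}^\top Dz_{e\cup e'}/2\big).$$
The matrix $\Sigma_{e\cup e'}D$ is dominated entrywise, in absolute value, by the positive matrix $((1-\rho)I+\rho\mathbf 1\mathbf 1^\top)D$. The row sums of the latter equal $(1+3\rho)/2<1+\rho$, except for at most one, which equals $1+\rho$. Its Perron root is therefore at most some $\lambda<1+\rho$ depending only on $\rho$.

Hence the minimum above has uniformly bounded moments of every order below $1/(h'\lambda)$. This number exceeds $\gamma$ for $h'$ close to $h$. Markov's inequality gives the joint tail assumption.

*Conclusion.* Lemma 3 applies to the maximal pairs, with $M_n=n$, $t_n=b_n$ and $w_e=2\operatorname{sign}(\Sigma_{ij})A_{ij}$. For the other pairs, take $\gamma<r<\min(2,\alpha/(1+\rho'))$. By Lemmas 1 and 2, they contribute $O(n^{1/r})=o(b_n)$ to $U_n(A)$ in $L^1$.

Next, $\mathbb E|B_n(A)|$ is bounded if $d=1$, and is at most $Ka_{N^{d-1}}$ otherwise. We have $a_{N^{d-1}}=o(b_n)$. Indeed, the powers of $n$ decide if $2+2\rho>4-4/d$, and in case of equality the logarithms decide, since $1-1/\alpha<1-1/(2\gamma)$. Thus (A.11) holds with $r_n=b_n$, and (A.12) gives the result.

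(iii) Take (1) with $h=1/\alpha$, and
$$k_Z(s)=\rho^{|s^{(1)}|}\prod_{l=2}^d\big(1-|s^{(l)}|\big)_+^2 .$$
Each factor has a positive Fourier transform, by the formula used in Section 6. Take the model of Section 4, which satisfies Conditions 4 and 5. The matrix $W$ is a combination of $C^{-1}$ and $C^{-2}$ satisfying (A.8), so it is given by (4).

The matrix $C$ is block diagonal, with $N^{d-1}$ identical Toeplitz blocks of size $N$. By Mehler's formula, their symbol is
$$f(\omega)=\sum_{k\ge1}\pi_k\frac{1-\rho^{2k}}{1-2\rho^k\cos\omega+\rho^{2k}},$$
a strictly increasing function of $\cos\omega$. By (A.6), $m_k\to\bar m_k=\int f^{-k}d\mu$, and $\bar m_2>\bar m_1^2$.

The maximal pairs are the neighbors within a block. Far from the ends of the block, (A.6) shows that $W_{ij}$ approaches
$$\frac{\int(\bar m_2f^{-1}-\bar m_1f^{-2})\cos\omega\,d\mu}{\bar m_2-\bar m_1^2}=-\frac{\bar m_1^2\operatorname{Cov}_\nu(\cos\omega,1/f)}{\bar m_2-\bar m_1^2}>0 .$$
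So the scale in (ii) is bounded away from zero.

For (i), write $1/f=|\sum_{k\ge0}\phi_ke^{\mathrm ik\omega}|^2$, where the series is an outer function and $\phi_0>0$. The first column of the inverse of the half-line Toeplitz operator with symbol $f$ is $\phi_0(\phi_k)_{k\ge0}$. The first column of the inverse of a block converges to it in $\ell^2$, by the argument giving (A.6).

At the first site $i$ of each block, we thus have $(C^{-1})_{ii}\to\phi_0^2$ and $(C^{-2})_{ii}\to\phi_0^2\bar m_1$. Hence $W_{ii}\to\phi_0^2>0$. There are $N^{d-1}$ such sites, so the scale in (i) is bounded away from zero.

In both cases the stable laws have uniformly bounded densities, and $p_*/(2\alpha)>1/2$. The last claim follows. ∎

**Proof of Theorem 7.** Since $\mathbb E|Y|^{8/3}<\infty$, Lemma 2 gives $Q_n(A)=o_p(n^{3/4})$ for every localized $A$. For ML and CV, both $\hat\vartheta-\vartheta_0$ and $\nabla^2\Lambda_n(\vartheta_0)-H$ are therefore $o_p(n^{-1/4})$. A second-order expansion of $\nabla\Lambda_n(\hat\vartheta)=0$ gives
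$$\hat\vartheta-\vartheta_0=Q_n(W)/n+o_p(n^{-1/2}).$$

By Lemma 4 and $H\ge\kappa I$, the functions $v_{{\rm ML},n}$ and $v_{{\rm CV},n}$ are Lipschitz near $\psi_0$, uniformly in $n$. By Theorem 4, their difference is bounded away from zero there. Let $\lambda_n$ be the weight computed at $\psi_0$ instead of $\hat\psi_{\rm ML}$. Then $\hat\lambda-\lambda_n=o_p(n^{-1/4})$, so that $(\hat\lambda-\lambda_n)(\hat\psi_{\rm ML}-\hat\psi_{\rm CV})=o_p(n^{-1/2})$. Hence
$$\hat\psi_{\rm AG}-\psi_0=Q_n(A)/n+o_p(n^{-1/2}),\qquad A=\lambda_nW_{\rm ML}+(1-\lambda_n)W_{\rm CV},$$
where $W_{\rm ML}$ and $W_{\rm CV}$ are the influence matrices of $\hat\psi_{\rm ML}$ and $\hat\psi_{\rm CV}$.

By the choice of $\lambda_n$, $\operatorname{tr}A=0$. The matrix $A$ satisfies (A.5), so $B_n(A)=o_p(\sqrt n)$ as in the proof of Theorem 5. By (3), $Q_n(A)=U_n(A)+o_p(\sqrt n)$, and Theorem 1(ii) applies.

Finally, (A.8) gives $\operatorname{tr}(A\,\partial_\psi R_{\theta_0})=n$, and $\partial_\psi R_{\theta_0}$ has zero diagonal. Thus $\sum_{i\ne j}A_{ij}^2\ge\kappa n$, and $V_n\ge\kappa$. ∎
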